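# On the FirstFit Algorithm for Online Mixed Unit-Interval Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** On closed unit-length intervals that can be colored with $\omega$ colors, the FirstFit algorithm uses $2\omega-1$ colors in the worst case. Krekelberg and Liu (2025) asked how much it loses when open and closed intervals occur together. They bounded its competitive ratio by $2$ for integral endpoints and by $7/3$ for arbitrary endpoints. To our knowledge, no set of unit-length intervals was known to force more than $2\omega$ colors.

In this paper, we construct such sets by also admitting half-open intervals, and we prove that the constructions are optimal. For every $\omega\ge2$, the worst case is exactly $\lfloor 17\omega/8\rfloor$ colors when all four types of unit-length intervals are allowed. It is exactly $\lfloor 21\omega/10\rfloor$ colors when one of the two half-open types is excluded. With integral endpoints, the competitive ratio is still $17/8$ in the first setting, but it drops to $2$ in the second. More generally, for arbitrary endpoints we determine the worst case under any bounds on the numbers of half-open intervals of the two types.

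## 1 Introduction

We consider the *online mixed unit-length interval coloring* problem. Intervals arrive one at a time, and each has one of the four *types*
$$[y,y+1],\qquad (y,y+1),\qquad [y,y+1),\qquad (y,y+1].$$
An arriving interval must receive a permanent color, and intersecting intervals must receive different colors. The FirstFit algorithm always takes the smallest positive integer that is allowed. We compare the number of colors it uses with the offline optimum $\omega$.

FirstFit has competitive ratio $2$ on closed unit-length intervals [1, 5] and at least $5$ on arbitrary intervals [8]. Krekelberg and Liu [10] proposed to approach this gap from its lower end. They keep all lengths equal and let the adversary decide whether an interval is open or closed, a freedom they call *$\varepsilon$-uncertainty*. For integral endpoints, they showed that it leaves the ratio at $2$.

We ask how far such guarantees can be extended, and we let the adversary decide on each endpoint separately. A half-open interval looks harmless. It lies between an open and a closed interval, and the usual counting argument shows that its own color is at most $2\omega-1$. Nevertheless, two half-open intervals suffice to break the bound $2\omega$, even with integral endpoints.

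### Related work

For arbitrary intervals, the best guarantee of a deterministic online algorithm is $3\omega-2$ colors [9]. Chybowska-Sokół et al. [2] obtained better asymptotic ratios when all lengths lie in $[1,\sigma]$ with $\sigma<2$.

**FirstFit.** Kierstead, Smith and Trotter [8] proved the lower bound $5$ for arbitrary intervals. The upper bound $8$ of [11] was recently lowered to $3+2\sqrt2$ by Faghfoor Maghrebi [6]. For closed unit-length intervals, the exact value $2\omega-1$ is due to Chrobak and Ślusarek [1] and to Epstein and Levy [5].

For open and closed unit-length intervals, Biró and Curbelo [3] gave the lower bound $2\omega$. The work closest to ours is [10], with the upper bounds $2\omega$ for integral endpoints and $\lceil 7\omega/3\rceil-2$ for arbitrary endpoints. (The latter is below $2\omega$ for $\omega\in\{2,3\}$, so it should be read for $\omega\ge4$.) With half-open intervals added, we know of no earlier bounds except the lower bound $2\omega$ and the upper bound $3\omega-2$ that comes from counting neighbors.

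**Mixed unit interval graphs.** The graphs of open and closed unit-length intervals were characterized by Rautenbach and Szwarcfiter [12], and those using all four types were studied in [4, 7, 13]. Talon and Kratochvíl [14] showed that the nonempty sets of allowed types generate exactly four graph classes. A set that lacks the open or the closed type gives the ordinary unit interval graphs. The other three classes arise from the open and closed types together with zero, one or two half-open types.

### Our contribution

An *$(\omega,a,b)$-instance* is a finite sequence of unit-length intervals with optimum $\omega$ that contains at most $a$ intervals of type $[y,y+1)$ and at most $b$ intervals of type $(y,y+1]$. Open and closed intervals are unrestricted.

Our first result shows that the integral-endpoints theorem of [10] extends to one half-open type and fails for two.

**Theorem 1.** *On every $(\omega,a,b)$-instance with integral endpoints, FirstFit uses at most*
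$$2\omega+\min\{a,\ b,\ \lfloor\omega/8\rfloor\}$$
*colors. For every even $\omega\ge2$ and all integers $a,b\ge0$, some such instance attains this bound.*

For arbitrary endpoints, we obtain the exact worst case.

**Theorem 2.** *For all integers $\omega\ge2$ and $a,b\ge0$, the largest number of colors that FirstFit uses on an $(\omega,a,b)$-instance is*
$$2\omega+\left\lfloor\min\left\{\frac{\omega}{8},\ \frac{\omega+2\min\{a,b\}}{10},\ \frac{a+b}{2}\right\}\right\rfloor .$$

In particular, FirstFit behaves differently on each of the four classes of [14].

| Allowed types | Worst case for $\omega\ge2$ |
|---|---|
| closed | $2\omega-1$ (by [1, 5]) |
| closed and open | $2\omega$ (lower bound by [3]) |
| closed, open and one half-open type | $\lfloor 21\omega/10\rfloor$ |
| all four types | $\lfloor 17\omega/8\rfloor$ |

The last two rows are our main concern. They show that the constant $7/3$ can be lowered to $17/8$ even with all four types allowed, and that it can then be lowered no further.

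For the upper bounds, we borrow from [10] the idea of counting around a well-chosen *pivot* interval. Our pivots are chosen differently, and we count the colors that avoid an interval instead of the rows of an optimal coloring.

### Paper organization

Section 2 sets up the notation and the counting inequalities. Section 3 presents the construction and proves Theorem 1. Section 4 treats arbitrary endpoints and proves Theorem 2. Section 5 concludes.

## 2 Preliminaries, key lemmas, and the framework

The *position* of an interval is its left endpoint. Input intervals are always counted with multiplicity. We write $n[y,y+1]$ for the number of copies of $[y,y+1]$ in the input, and similarly for the other types. The *load* of a point is the number of input intervals that contain it. Interval graphs are perfect and finite families of intervals have the Helly property, so $\omega$ is the maximum load.

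By a *color* we mean a color used by FirstFit. A color *has* the interval $J$ if it is assigned to a copy of $J$. It *meets* a set $S\subseteq\mathbb R$ if one of its intervals intersects $S$, and otherwise it *misses* $S$. Let $M(S)$ be the set of colors that miss $S$. We call $S$ *full* if $M(S)=\emptyset$.

**Observation 3.** *An interval of color $d$ is met by every color $e\le d$. Hence a color that misses it is larger than $d$.*

In all upper-bound arguments, **we assume that FirstFit uses $2\omega+k$ colors with $k\ge1$.** The first lemma is the classical neighborhood count [1, 5, 10], stated in terms of missing colors.

**Lemma 4 (Two-point bound).** *For every real $y$:*

(a) $|M([y,y+1))|\ge k+n[y,y+1]+n[y,y+1)$;

(b) $|M((y,y+1])|\ge k+n[y,y+1]+n(y,y+1]$;

(c) *if $[y,y+1]$ is full, then* $n(y,y+1)\ge k+n[y,y+1]$.

*In particular, every full unit-length interval is closed.*

*Proof.* (a) Choose $z\in(y,y+1)$ larger than all input positions below $y+1$. Consider an input interval that intersects $[y,y+1)$. It contains $y$ if its position is below $y$, and it contains $z$ otherwise. Copies of $[y,y+1]$ and $[y,y+1)$ contain both points. So at most $2\omega-n[y,y+1]-n[y,y+1)$ colors meet $[y,y+1)$.

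(b) This is the mirror image of (a).

(c) An input interval that intersects $[y,y+1]$ contains $y$, contains $y+1$, or equals $(y,y+1)$. Copies of $[y,y+1]$ contain both points. Hence $2\omega+k\le2\omega-n[y,y+1]+n(y,y+1)$.

Finally, a unit-length interval that is not closed lies inside a half-open one, which is not full by (a) and (b). ∎

**Pivot intervals.** Suppose that $[0,1]$ is full, and put $B=M([0,1))$. This set is nonempty by Lemma 4(a). Each of its colors meets $[0,1]$ only in the point $1$, and therefore has $[1,2]$ or $[1,2)$. The next lemma describes the colors that miss these intervals.

**Lemma 5 (Pivot lemma).** *Let $[0,1]$ be full. Let $T=[1,2]$, or let $T=[1,2)$ and assume that some color in $B$ has $[1,2)$. For every $e\in M(T)$, the following hold.*

(a) *Exactly one interval $J_e$ of color $e$ intersects $[0,1]$. It contains $0$ and has position in $[-1,0)$. We call it the pivot of $e$.*

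(b) *If $T=[1,2]$, then $J_e$ is full.*

(c) *If $T=[1,2)$, then every color that misses $J_e$ belongs to $B$ and has $[1,2]$.*

*Proof.* For both choices of $T$, some $\beta\in B$ has an interval inside $T$. Thus $e>\beta$ by Observation 3.

Let $J$ be an interval of color $e$ that intersects $[0,1]$. One exists because $[0,1]$ is full. Since $1\notin J$, we have $J\subseteq(-\infty,1)$. The color $\beta$ meets $J$ and misses $[0,1)$, so $J$ contains a negative point. Hence $J$ contains $0$ and has position in $[-1,0)$. Only one interval of color $e$ can contain $0$, which proves (a).

Now suppose that a color $d$ misses $J_e$, so $d>e$. Let $K$ be any interval of color $d$ that intersects $[0,1]$; again, one exists. Since $0\notin K$, we have $K\subseteq(0,2]$. The color $e$ meets $K$ in some point $x\notin J_e$. Then $x\notin[0,1]$ by (a), and $x\notin T$ by the choice of $e$.

If $T=[1,2]$, there is no such point, which proves (b). If $T=[1,2)$, then $x=2$ and so $K=[1,2]$. As $K$ was arbitrary, $d$ misses $[0,1)$, which proves (c). ∎

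**Lemma 6.** *Some endpoint $y$ of an input interval is such that $[y-1,y]$ and $[y,y+1]$ are both full.*

*Proof.* An interval of the largest color is full. Among the full input intervals, take one of smallest position. It is closed by Lemma 4, and after a translation it is $[0,1]$. If some color missed $[1,2]$, its pivot would be a full input interval of smaller position, by Lemma 5. So $[1,2]$ is full. ∎

### Framework

From now on, we translate the instance so that **$[-1,0]$ and $[0,1]$ are both full**. By Lemma 6, this can be done so that integral endpoints stay integral. We use the following notation.

| Right side | Left side |
|---|---|
| $c=n[0,1]$ | $c'=n[-1,0]$ |
| $q=n(0,1]$ | $q'=n[-1,0)$ |
| $u=n[1,2]$ | $u'=n[-2,-1]$ |
| $B=M([0,1))$ | $B'=M((-1,0])$ |
| $h$ counts the colors that have $[0,1)$ and miss $[-1,0)$ | $h'$ counts the colors that have $(-1,0]$ and miss $(0,1]$ |
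| $v$ counts the colors in $B$ that have $[1,2)$ | $v'$ counts the colors in $B'$ that have $(-2,-1]$ |

Note that $h,v\le a$ and $h',v'\le b$. Reflection in $0$ exchanges the two columns, and it exchanges $a$ with $b$. Every statement therefore has a mirror image. We denote the mirror image of inequality $(i)$ by $(i')$.

An interval is *misaligned* if its position lies in $(-1,0)$. Such an interval contains $0$ and is contained in $(-1,1)$. Let $f$ be the number of full misaligned input intervals. Let $\mathcal O$ consist of the open input intervals that share their position with one of these $f$ intervals. Applying Lemma 4(c) at each such position gives
$$|\mathcal O|=f+\delta,\qquad\text{where }\delta=0\text{ if }f=0,\text{ and }\delta\ge k\text{ if }f>0 .$$
Reflection does not change $f$ or $\delta$.

**Lemma 7.** *The following inequalities and their mirror images hold.*

$$c'+h'\ge k+c+q \tag{1}$$
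$$h+h'\ge 2k+q+q' \tag{2}$$
$$u+v\ge|B|\ge k+c+h \tag{3}$$
$$c+c'+q+f\ge k+u \tag{4}$$
$$c'+q+f+v\ge 2k+h \tag{5}$$
$$\omega\ge c+c'+h+h'+2f+\delta \tag{6}$$

*Proof.* A color in $M((0,1])$ meets $[0,1]$ only in the point $0$, so it has $[-1,0]$ or $(-1,0]$. There are at most $c'+h'$ such colors, and Lemma 4(b) gives (1). Adding (1) and (1′) gives (2).

Every color in $B$ has $[1,2]$ or $[1,2)$. Together with Lemma 4(a), this gives (3).

By Lemma 4(b), at least $k+u$ colors miss $(1,2]$. Those that meet the point $1$ have $[0,1]$ or $(0,1]$, so there are at most $c+q$ of them. The others miss $[1,2]$, and their pivots are full by Lemma 5(b). A full pivot is closed, so it is a copy of $[-1,0]$ or a full misaligned interval. This proves (4). Adding (3) and (4) gives (5).

The right side of (6) counts distinct input intervals that contain $0$. ∎

**Lemma 8.** *If $h>0$, then every color in $B$ has exactly one interval that intersects $[-1,0]$. This interval contains $-1$ and has position below $-1$.*

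*Proof.* Let $e$ be a color counted by $h$, and let $\beta\in B$. Since $\beta$ misses $[0,1)$, we have $\beta>e$. Let $K$ be an interval of color $\beta$ that intersects the full set $[-1,0]$. It avoids $0$, so $K\subseteq(-\infty,0)$. The color $e$ meets $K$ and misses $[-1,0)$. Hence $K$ contains a point below $-1$, and so it contains $-1$. Only one interval of color $\beta$ can do so. ∎

Inequality (5) is strongest when $v=0$. When $v>0$, we instead apply Lemma 5 with $T=[1,2)$.

**Definition 9.** *If $v>0$, let $\mathcal P$ be the set of pivots of the colors in $M([1,2))$, excluding the copies of $[-1,0]$.*

Every member of $\mathcal P$ is misaligned or is a copy of $(-1,0]$. By Lemma 4(a), (3) and (1′),
$$|M([1,2))|\ge k+u+v\ge2k+c+h\ge3k+c'+q' .$$
Therefore
$$|\mathcal P|\ge3k+q'. \tag{7}$$

## 3 Warm-up: Integral endpoints

This section proves Theorem 1. Its three lemmas do not assume integral endpoints, and we use them again in Section 4.

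### Construct the instance

As is usual for FirstFit lower bounds (see the *walls* of [8]), we release one color class at a time. A *round* is a set of pairwise disjoint intervals. If every interval intersects some interval of each earlier round, then by induction FirstFit gives color $i$ to the whole $i$-th round.

We use nine kinds of rounds, with three columns of multiplicities.

| Kind | Intervals of the round | $m_2$ | $m_8$ | $m_{10}$ |
|---|---|---|---|---|
| 1 | $(-3,-2),\ (-2,-1),\ (-1,0),\ (0,1),\ (1,2),\ (2,3)$ | 1 | 3 | 2 |
| 2 | $(-3,-2),\ (-2,-1),\ (-1,0),\ (\frac12,\frac32),\ (2,3)$ | 0 | 0 | 1 |
| 3 | $(-3,-2),\ (-2,-1),\ (-\frac12,\frac12),\ (1,2),\ (2,3)$ | 0 | 0 | 1 |
| 4 | $[-3,-2],\ (-1,0),\ (0,1),\ [2,3]$ | 0 | 1 | 2 |
| 5 | $[-3,-2],\ (-1,0],\ [2,3]$ | 0 | 1 | 0 |
| 6 | $[-3,-2],\ [0,1),\ [2,3]$ | 0 | 1 | 2 |
| 7 | $[-2,-1],\ [1,2]$ | 1 | 5 | 6 |
| 8 | $[0,1]$ | 1 | 3 | 3 |
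| 9 | $[-1,0]$ | 1 | 3 | 4 |
| | Total number of rounds | 4 | 17 | 21 |

Let $m_2,m_8,m_{10}$ be nonnegative integers. The instance $\mathcal I(m_2,m_8,m_{10})$ releases the kinds in the order $1,\dots,9$. A kind with entries $r,s,t$ is repeated $rm_2+sm_8+tm_{10}$ times.

**Lemma 10.** *The instance $\mathcal I(m_2,m_8,m_{10})$ has optimum $\omega=2m_2+8m_8+10m_{10}$, and FirstFit uses $2\omega+m_8+m_{10}$ colors on it. Its half-open intervals are $m_8+2m_{10}$ copies of $[0,1)$ and $m_8$ copies of $(-1,0]$. If $m_{10}=0$, all endpoints are integral.*

*Proof.* We first check that every interval intersects all earlier rounds. This is clear for earlier rounds of the same kind. Call $(i,i+1)$, for $i=-3,\dots,2$, the six *cells*.

- A round of kind 1, 2 or 3 intersects all six cells. Every listed interval contains a cell, except $(\frac12,\frac32)$ and $(-\frac12,\frac12)$. The first of these intersects $(0,1)$ in kind 1. The second intersects $(-1,0)$ in kinds 1 and 2.
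- Kinds 4, 5 and 6 share $[-3,-2]$ and $[2,3]$. The intervals $(-1,0]$ and $[0,1)$ intersect each other, and each contains an interval of kind 4.
- The intervals of kind 7 intersect kinds 4, 5 and 6 in the points $-2$ and $2$.
- The intervals of kinds 8 and 9 each contain an interval of kind 4. They intersect kinds 5 and 6, and each other, in $0$. They intersect kind 7 in $1$ and $-1$, respectively.

So FirstFit uses $4m_2+17m_8+21m_{10}$ colors.

The next table lists the kinds that can cover a point $x$, and the resulting coefficients in the bound on its load.

| Point | Kinds | $m_2$ | $m_8$ | $m_{10}$ |
|---|---|---|---|---|
| $x=0$ | 3, 5, 6, 8, 9 | 2 | 8 | 10 |
| $0<x<1$ | 1, 4, 6, 8, and at most one of 2, 3 | 2 | 8 | 10 |
| $-1<x<0$ | 1, 2, 3, 4, 5, 9 | 2 | 8 | 10 |
| $x=1$ | 2, 7, 8 | 2 | 8 | 10 |
| $x=-1$ | 7, 9 | 2 | 8 | 10 |
| $1<\lvert x\rvert<2$ | 1, 2, 3, 7 | 2 | 8 | 10 |
| $\lvert x\rvert=2$ | 4, 5, 6, 7 | 1 | 8 | 10 |
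| $2<\lvert x\rvert\le3$ | 1, 2, 3, 4, 5, 6 | 1 | 6 | 8 |

Thus the maximum load is $2m_2+8m_8+10m_{10}$, attained at $0$. The remaining claims can be read off the first table. ∎

The column $m_2$ alone recovers the lower bound $2\omega$ of [3] for even $\omega$. The instance $\mathcal I(0,1,0)$ has optimum $8$, contains two half-open intervals, and forces $17$ colors.

### Bound the excess $k$

We return to the framework of Section 2.

**Lemma 11.** *If $v=v'=0$, then $\omega\ge8k$.*

*Proof.* Adding (5), (5′) and twice (2) gives
$$c+c'+h+h'+2f\ge8k+q+q' .$$
The claim follows from (6). ∎

**Lemma 12.** *If $v>0$ and $\mathcal P$ contains a copy of $(-1,0]$, then $\omega\ge10k$.*

*Proof.* By Lemma 5(c), every color in $B'$ belongs to $B$ and has $[1,2]$. Hence $u\ge|B'|\ge k+c'+h'$ by (3′). These colors miss all of $(-1,1)$, so no misaligned interval is full and $f=0$.

Now (4) gives $c+q\ge2k+h'$. Then (1) gives $c'\ge3k$, and (1′) gives $c+h\ge4k$. Counting the intervals that contain $0$ and using (7), we obtain
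$$\omega\ge(c+h)+c'+|\mathcal P|\ge4k+3k+3k=10k .\qquad∎$$

### Proof of Theorem 1

Suppose that FirstFit uses $2\omega+k$ colors, with $k\ge1$, on an instance with integral endpoints. No input interval is misaligned. If $v>0$, then $\mathcal P$ is nonempty by (7), and Lemma 12 applies. If $v'>0$, its mirror image applies. Otherwise Lemma 11 applies. In all cases $k\le\omega/8$.

The claimed bound is symmetric in $a$ and $b$, so we may assume $h\ge h'$. Then $a\ge h\ge k$ by (2). By Lemma 8, the load of $-1$ is at least $c'+|B|$. A color outside $B$ meets $[0,1)$, so it has $[-1,0]$, $(-1,0]$, or an interval containing $\frac12$. Therefore
$$2\omega+k\le|B|+c'+b+\omega\le2\omega+b .$$
This gives $k\le b$ and completes the upper bound.

For even $\omega$, apply Lemma 10 with $m_8=\min\{a,b,\lfloor\omega/8\rfloor\}$, $m_2=(\omega-8m_8)/2$ and $m_{10}=0$. ∎

## 4 General case: Arbitrary endpoints

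Non-integral endpoints help the adversary. The instance $\mathcal I(0,0,1)$ forces $21$ colors with optimum $10$ and only one half-open type, which Theorem 1 rules out for integral endpoints.

### 4.1 Roadmap

Lemma 10 supplies the lower bound for even $\omega$, and a small modification will handle odd $\omega$. For the upper bound, we need
$$a+b\ge2k,\qquad\omega\ge8k,\qquad\omega+2\min\{a,b\}\ge10k .$$
The first inequality follows from (2). Also by (2), we may assume $h>0$ after a reflection. We then distinguish the following cases.

**(1)** $v=0$. We count the intervals through $0$ or through $-1$.

**(2)** $v>0$. There are three possibilities for the pivots.

- **(2.a)** Some member of $\mathcal P$ is a copy of $(-1,0]$. This is Lemma 12.
- **(2.b)** All members of $\mathcal P$ are misaligned and full. Then $f$ is large, and so is the load of $0$.
- **(2.c)** All members of $\mathcal P$ are misaligned, and one of them is not full. This is the hardest case. We find a point of large load strictly between $-1$ and $0$.

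### 4.2 Analysis

#### Case (1): $v=0$

**Lemma 13.** *If $h>0$ and $v=0$, then $\omega+2h'\ge10k$.*

*Proof.* Adding three times (1′), twice (1) and twice (5) gives
$$c+c'+h+2h'+2f\ge9k+3q'\ge9k. \tag{8}$$
If $f>0$, then $\delta\ge k$, and (6) and (8) give $\omega+h'\ge10k$.

If $f=0$, we use the point $-1$. By Lemma 8 and (3),
$$\omega\ge c'+|B|\ge k+c+c'+h .$$
Together with (8), this gives $\omega+2h'\ge10k$. ∎

#### Case (2): $v>0$

We begin with the count needed in Case (2.c).

**Lemma 14.** *Let $h>0$ and $v>0$. Suppose that all members of $\mathcal P$ are misaligned and that some $J^*\in\mathcal P$ is not full. Then*
$$\omega\ge8k+c'+3q'+\delta .$$

*Proof.* **Pick a point $x$.** Every member of $\mathcal P$ contains $0$, so the sets $J\cap(-1,0)$ with $J\in\mathcal P$ are nested. Let $Q=J_0\cap(-1,0)$ be the smallest of them.

Let $\beta$ be one of the $v$ colors in $B$ that have $[1,2)$. The color of $J_0$ misses $[1,2)$, so it is larger than $\beta$. Hence some interval $K_\beta$ of color $\beta$ intersects $J_0$. Since $J_0\subseteq(-1,1)$ and $\beta$ misses $[0,1)$, the interval $K_\beta$ contains a point $x_\beta\in Q$. By Lemma 8, it has position below $-1$ and contains $[-1,x_\beta]$.

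Let $x$ be the smallest of the points $x_\beta$.

**Bound the load of $x$.** Four groups of input intervals contain $x$.

1. *The intervals $K_\beta$.* By (5), their number is $v\ge2k+h-c'-q-f$.
2. *All intervals of position $-1$.* Lemma 4(c) gives $n(-1,0)\ge k+c'$, so there are at least $k+2c'+h'+q'$ of them.
3. *The members of $\mathcal P$,* because $x\in Q$. By (7), there are at least $3k+q'$ of them.
4. *The $f+\delta$ members of $\mathcal O$.* To see this, take a color that misses $J^*$. It also misses $[0,1)$ by Lemma 5(c), so it misses $[x,1)$. A full misaligned interval $[y,y+1]$ therefore cannot lie inside $[x,1)$. Hence $y<x<0<y+1$, and $x\in(y,y+1)$.

The first two groups are disjoint from each other and from the last two, because their positions differ. To separate the last two, let $[y,y+1]$ be full and misaligned. By Lemma 4(a), some color misses $[y,y+1)$. That color must meet the point $y+1\in(0,1)$. So it misses $(y,y+1)$ without belonging to $B$. By Lemma 5(c), no copy of $(y,y+1)$ is in $\mathcal P$.

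Adding the four groups and using (2), we obtain
$$\omega\ge6k+c'+(h+h'-q)+2q'+\delta\ge8k+c'+3q'+\delta .\qquad∎$$

**Lemma 15.** *If $h>0$ and $v>0$, then $\omega\ge8k$ and $\omega+b\ge10k$.*

*Proof.* By (1), we have $c'+b\ge c'+h'\ge k$. So both claims hold whenever $\omega\ge9k+c'$.

In Case (2.a), Lemma 12 gives $\omega\ge10k$.

In Case (2.b), we have $f\ge|\mathcal P|\ge3k$ and $\delta\ge k$. Then (6) and (2) give $\omega\ge c'+2k+6k+k=9k+c'$.

In Case (2.c), Lemma 14 gives $\omega\ge8k$. If $f>0$, it also gives $\omega\ge9k+c'$. If $f=0$, adding (1) and (5′) yields $c'+q'+v'\ge3k$. Lemma 14 then gives $\omega+b\ge\omega+v'\ge11k$. ∎

#### Odd values of $\omega$

The last ingredient uses the familiar fact that FirstFit can be forced to use three colors on a path.

**Lemma 16.** *A nonempty instance $\mathcal I(m_2,m_8,m_{10})$ can be modified, without changing its half-open intervals, so that its optimum grows by one and FirstFit uses two more colors.*

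*Proof.* Let $U_j=(\frac j2,\frac j2+1)$ for $-9\le j\le6$. Then $U_i$ and $U_j$ intersect exactly when $|i-j|\le1$. The first round of the instance is of kind 1, so it consists of $U_{-6},U_{-4},\dots,U_4$. Replace it by three rounds, consisting of the $U_j$ with $j\equiv0$, $j\equiv1$ and $j\equiv2\pmod3$, in this order.

An interval $U_j$ of the second round intersects $U_{j-1}$. An interval $U_j$ of the third round intersects $U_{j-1}$ and $U_{j+1}$. Every later interval contains some $U_j$ with $-6\le j\le4$, so it intersects $U_{j-1}$, $U_j$ and $U_{j+1}$. Thus every interval still intersects all earlier rounds, and FirstFit uses two more colors.

The added intervals are $(-4,-3)$, $(3,4)$, and the pairwise disjoint $U_j$ with $j$ odd. The load grows by at most one on $[-3,3]$, and by exactly one at $0$. Elsewhere it is at most $2$. ∎

### Proof of Theorem 2

**Upper bound.** Suppose that FirstFit uses $2\omega+k$ colors with $k\ge1$. By (2), $a+b\ge2k$. By symmetry we may assume $h\ge h'$, so $a\ge h\ge k>0$. Lemmas 13 and 15 then give $\omega+2b\ge10k$.

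Next, $\omega\ge8k$ holds in each of the following cases, which cover all possibilities:

- if $v>0$, by Lemma 15;
- if $v=0$ and $h'=0$, by Lemma 13;
- if $v=v'=0$, by Lemma 11;
- if $h'>0$ and $v'>0$, by the mirror image of Lemma 15.

Since $a\ge k$, it follows that $\omega+2a\ge10k$ as well. Therefore
$$k\le k^*:=\left\lfloor\min\left\{\frac{\omega}{8},\ \frac{\omega+2\min\{a,b\}}{10},\ \frac{a+b}{2}\right\}\right\rfloor .$$

**Lower bound.** By reflection we may assume $a\ge b$. Put $m_8=\min\{b,k^*\}$ and $m_{10}=k^*-m_8$. Then $m_8\le b$, and
$$m_8+2m_{10}=2k^*-m_8\le a,\qquad 8m_8+10m_{10}=10k^*-2m_8\le\omega .$$
If $m_8=b$, these two inequalities follow from the third and second terms of the minimum. If $m_8=k^*$, they follow from $k^*\le b\le a$ and $8k^*\le\omega$.

Put $m_2=\lfloor(\omega-8m_8-10m_{10})/2\rfloor$. By Lemma 10, the instance $\mathcal I(m_2,m_8,m_{10})$ respects the bounds $a$ and $b$, has optimum $2\lfloor\omega/2\rfloor\ge2$, and forces $4\lfloor\omega/2\rfloor+k^*$ colors. If $\omega$ is odd, apply Lemma 16. In both cases we obtain an $(\omega,a,b)$-instance on which FirstFit uses $2\omega+k^*$ colors. ∎

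## 5 Conclusion

We have determined how much FirstFit loses when all lengths are equal and the adversary decides which endpoints belong to each interval. Adding one half-open type to the open and closed intervals raises the competitive ratio to $21/10$, and adding both raises it to $17/8$. The first increase needs non-integral endpoints, while the second does not. The smallest values of $\omega$ for which more than $2\omega$ colors can be forced are $10$ and $8$, respectively.

Our lower bounds are specific to FirstFit. We leave open whether half-open intervals also raise the best competitive ratio that an arbitrary online algorithm can achieve.

## References

[1] M. Chrobak and M. Ślusarek. On some packing problem related to dynamic storage allocation. *RAIRO Informatique Théorique et Applications* 22(4):487–499, 1988.

[2] J. Chybowska-Sokół, G. Gutowski, K. Junosza-Szaniawski, P. Mikos and A. Polak. Online coloring of short intervals. *European Journal of Combinatorics*, 2024. arXiv:1802.09503.

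[3] C. Biró and I. R. Curbelo, 2022. Quoted from [10], where the result is cited as Theorem 6.0.1 of reference 3.

[4] M. C. Dourado, V. B. Le, F. Protti, D. Rautenbach and J. L. Szwarcfiter. Mixed unit interval graphs. *Discrete Mathematics* 312:3357–3363, 2012.

[5] L. Epstein and M. Levy. Online interval coloring and variants. *ICALP 2005*, LNCS 3580, 602–613.

[6] S. Faghfoor Maghrebi. First-Fit uses fewer than $(3+2\sqrt2)\omega$ colors on nonempty interval graphs. arXiv:2612.35875, 2026.

[7] F. Joos. A characterization of mixed unit interval graphs. *Journal of Graph Theory* 79, 2015.

[8] H. A. Kierstead, D. A. Smith and W. T. Trotter. First-fit coloring on interval graphs has performance ratio at least 5. *European Journal of Combinatorics* 51, 2016.

[9] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium* 33, 1981.

[10] B. Krekelberg and A. H.-H. Liu. On the FirstFit algorithm for online unit-interval coloring. arXiv:2502.06558, 2025.

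[11] N. S. Narayanaswamy and R. Subhash Babu. A note on first-fit coloring of interval graphs. *Order* 25, 2008.

[12] D. Rautenbach and J. L. Szwarcfiter. Unit interval graphs of open and closed intervals. *Journal of Graph Theory* 72, 2013.

[13] A. Shuchat, R. Shull, A. N. Trenk and L. C. West. Unit mixed interval graphs. arXiv:1405.4247, 2014.

[14] A. Talon and J. Kratochvíl. Completion of the mixed unit interval graphs hierarchy. arXiv:1412.0540, 2014.
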